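# Tensor Completion with Vanishing Side Information: Sample Exponents and Optimal Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Xi showed that a low rank tensor of order $t$ and side length $n$ can be estimated from $n^{1+\epsilon}$ noisy random entries, rather than about $n^{t/2}$, given weight vectors that have constant correlation with its factors. We determine what weaker side information can do. The weights may have correlation only $n^{-a/2}$, or be known on only an $n^{-a}$ fraction of the coordinates, and they may miss some factors or modes entirely. To every latent variable model of finite multilinear rank with such side information we assign an exponent $\kappa^*\in[0,t/2-1]$. If $\kappa^*<t/2-1$, a polynomial time algorithm with $m\ge n^{1+\kappa^*+\epsilon}$ samples attains entrywise error $O(\sqrt{n\log n/m})$ and mean squared error $O(n/m)$. Both rates are minimax optimal. With $m\le n^{1+\kappa^*-\epsilon}$ sign-valued samples, no polynomial estimator of degree $n^{o(1)}$ is consistent. Under the assumptions of Yu and Xi, we at least double the exponent in their error bound and lower the sample size to $\omega(n\log n)$, which is necessary for entrywise consistency.

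## 1. Introduction

Tensor completion asks for an estimate of a multiway array from a few noisy entries. An order-$t$ tensor of bounded rank has $O(n)$ parameters. Yet the known polynomial time algorithms for general noisy instances need about $n^{t/2}$ uniformly sampled entries, and there is evidence that this cannot be avoided [2].

Yu and Xi [21] showed that side information can remove this gap. They assume one weight vector per mode, such that averaging out any $t-2$ modes with these weights leaves a matrix with the full rank of the tensor. From $n^{1+\kappa}$ samples, for fixed $\kappa>0$, they obtain entrywise error

$$
\tilde O\big(\max\{n^{-\min(\kappa,1)/4},\ n^{-(\kappa+1)/(t+2)}\}\big). \tag{1}
$$

Their weights must be available at every coordinate and have constant strength, and the multilinear rank must be the same in every mode. Covariates, however, may be recorded for only a few users, or be only faintly predictive. We ask how the sample complexity moves between $n$ and $n^{t/2}$ as the side information fades.

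### 1.1 Related Literature

Without side information, spectral methods use $\tilde O(n^{t/2})$ samples [13, 20]. Nearly linear sample sizes are possible under designed sampling patterns, such as crosses [22] and wedges [11]. Under uniform sampling, the closest work besides [21] is that of Li and Ng [10]. For $t=3$ they use $O(n\log n)$ samples, given an accurate estimate of one whole factor subspace. Their Frobenius error bound has a floor set by the error in that subspace. Neither paper treats weights whose correlation with the factors vanishes polynomially.

Weak side information has been studied for tensor PCA [12], block models [7] and constraint satisfaction [5]. Our two kinds of side information are analogues of the two advice models in [5]. The order of the lowest informative marginal governs the difficulty of planted constraint satisfaction [4]. The effect by which one learned component exposes another is known as a staircase or leap [1, 16].

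Several of our tools are borrowed. Collapsing a tensor with weights comes from [8, 21], and the spectral step adapts the Gram matrix method of [13, 20]. The final reconstruction formula is that of [3, 22]. The lower bound is set in the framework of low-degree estimation [15], and it extends the small-subgraph arguments used for constraint satisfaction [9]. Our comparison of noisy with erased side information is an $L^2$ analogue of the channel comparison in [14].

### 1.2 Contributions

1. **The sample exponent for vanishing side information.** We give three rules that determine $\kappa^*$ for every model. Theorem 1 gives an algorithm above this exponent, and Theorem 4 gives a low-degree lower bound below it.
2. **Optimal rates.** Above the threshold, the error rates are minimax optimal and do not depend on the strength of the side information. In the setting of [21], the bound (1) becomes $O(n^{-\kappa/2}\sqrt{\log n})$, with no Lipschitz assumption.
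3. **A formula for generic tensors of any multilinear rank.** Suppose the factors are centered and the weights have correlation $\mu=n^{-a/2}$ with them. Then the threshold is $\min\{n\mu^{-2(t-2)},n^{t/2}\}$, up to $n^{o(1)}$ factors (Corollary 3). This includes unbalanced ranks, a case left open in [21].

## 2. Preliminaries

Fix $t\ge3$. Each coordinate $i\in[n]$ of mode $\ell$ has a latent variable $x_\ell(i)\in[0,1]$. The tensor is $T(\mathbf i)=f(x_1(i_1),\dots,x_t(i_t))$, where

$$
f(x)=\sum_{\mathbf k\in[r_1]\times\dots\times[r_t]}\Lambda(\mathbf k)\prod_{\ell=1}^t q_{\ell k_\ell}(x_\ell) \tag{2}
$$

and $q_{\ell1},\dots,q_{\ell r_\ell}$ are orthonormal in $L^2[0,1]$. Their span is denoted $F_\ell$. We take (2) to be minimal, so each unfolding $\Lambda_{(\ell)}$ has rank $r_\ell$. With $Q_\ell(i,j)=q_{\ell j}(x_\ell(i))$, we have $T=(Q_1\otimes\dots\otimes Q_t)\cdot\Lambda$.

We observe noisy values $Y(\mathbf i)$ on a random set $\Omega$ of density $p$. We write $m=pn^t$ for the expected sample size and $d=m/n$ for the expected number of samples per coordinate.

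For nonempty $S\subseteq[t]$ and bounded functions $g=(g_\ell)_{\ell\notin S}$, define the contraction

$$
f_S[g](x_S)=\int f(x)\prod_{\ell\notin S}g_\ell(x_\ell)\,dx_{S^c}.
$$

We write $f_y[g]$ when $S=\{y\}$. These functions span $F_y$. For vectors $V_\ell\in\mathbb R^n$, the contraction $T_S[V]$ is defined in the same way, with averages over $[n]$ in place of integrals.

A function $\phi$ on mode $\ell$ also denotes the vector $(\phi(x_\ell(i)))_{i\in[n]}$. Products of vectors are entrywise. On $\mathbb R^n$ we use the normalized inner product $\langle u,v\rangle=\frac1n\sum_iu(i)v(i)$ and its norm $\|u\|$. The Euclidean norm is $|u|$. Functions are measurable, and are identified when they agree almost everywhere.

"With high probability" (w.h.p.) means with probability $1-O(n^{-t})$. The bounds $O(\cdot)$ and $o(1)$ are deterministic. They may depend on the model, on the algorithm's constant parameters, and on fixed test functions.

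## 3. Key Intuition in a Simple Setting

Suppose a weight $W(i)\in\{\pm1\}$ has mean $n^{-a/2}w(x(i))$. Then $n^{a/2}W$ is an unbiased estimate of $w$ with variance about $n^a$ per coordinate. We say that $w$ is available at *price* $a$. The price is the same if $w$ is revealed exactly on an $n^{-a}$ fraction of the coordinates.

With $d=n^\kappa$ samples per coordinate, three operations produce new estimates.

- Multiplying independent estimates adds their prices.
- Contracting the data to one mode adds the prices of the weights used, and then subtracts $\kappa$ because of averaging.
- Contracting to two modes and taking singular vectors recovers factors outright, provided the total price is at most $\kappa$. Each further mode that is kept adds $1/2$ to the cost.

An estimate can be useful even when its correlation with the truth tends to zero. Let $u_\ell,v_\ell$ be independent uniform signs determined by $x_\ell$, and let

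$$
f=\tfrac12(u_1u_2u_3u_4+u_1v_2v_3). \tag{3}
$$

Suppose that $u_2,u_3,u_4$ are available at price $a\in(0,1/3)$ and that mode 1 has no side information. A direct spectral step needs $\kappa\ge\min(2a,1/2)$. Instead, contract modes 2, 3 and 4 to obtain $u_1$ at price $3a-\kappa$. This new weight exposes the matrix $v_2v_3$ as soon as $3a-\kappa\le\kappa$. The exponent of this model is exactly $3a/2$ (Appendix A.8).

### 3.1 Sufficient Side Information

Each mode has a function $w_\ell:[0,1]\to[-1,1]$, an exponent $a_\ell$, and one of two types.

- **Scarce**, with $a_\ell\in[0,\infty]$. Each coordinate is revealed with probability $n^{-a_\ell}$, independently of everything else. We are told which coordinates are revealed, and for these we see $W_\ell(i)=w_\ell(x_\ell(i))$. Elsewhere we set $W_\ell(i)=0$. The *seeds* of the mode are the powers $w_\ell^j$, $j\ge1$.
- **Faint**, with $a_\ell\in(0,\infty)$. For every $i$ we see $W_\ell(i)\in[-1,1]$. It is drawn independently from a law that depends on $x_\ell(i)$ and has mean $n^{-a_\ell/2}w_\ell(x_\ell(i))$. The only *seed* is $w_\ell$.

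The model of [21] is the scarce type with all $a_\ell=0$. The value $a_\ell=\infty$ means no side information.

**Definition.** Fix $\kappa\ge0$. *Hints* and *messages* are functions on a mode, each with a price, generated by finitely many uses of the following rules. A function may arise with several prices.

- **(H)** Let $\psi$ be $1$ or a seed of mode $\ell$, and let $h_1,\dots,h_s$ be messages on mode $\ell$, with $s\ge0$. Let $c$ be the sum of their prices, plus $a_\ell$ if a seed is used. If $c<1/2$, then $\psi h_1\cdots h_s$ is a hint of price $c$.
- **(M1)** If $g_\ell$ is a hint of price $c_\ell$ for each $\ell\ne y$, then $f_y[g]$ is a message of price $(\sum_{\ell\ne y}c_\ell-\kappa)_+$.
- **(M2)** Let $y\in S$ and $|S|\ge2$. Let $g_\ell$ be a hint of price $c_\ell$ for each $\ell\notin S$, with

$$
\sum_{\ell\notin S}c_\ell+\frac{|S|-2}{2}\le\kappa. \tag{4}
$$

  Then $f_y[g]$ is a message of price $0$ for all bounded functions $g_z$, $z\in S\setminus\{y\}$.

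Let $\mathcal K_\ell$ be the span of the hints of price $0$ on mode $\ell$. We call $\kappa$ **sufficient** if $F_\ell\subseteq\mathcal K_\ell$ for every $\ell$, and we set

$$
\kappa^*=\inf\{\kappa\ge0:\kappa\text{ is sufficient}\}.
$$

Raising $\kappa$ can only lower prices, so every $\kappa>\kappa^*$ is sufficient. Rule (M2) with $S=[t]$ shows that $\kappa^*\le t/2-1$.

## 4. Algorithm

The algorithm does not know $f$ or $w$, so it tries all short sequences of operations. Its inputs are the data, $p$, $\kappa$, the types and exponents of the modes, and a constant integer $L$.

### 4.1 Formal Algorithm Statement

Set

$$
p_1=\min\{p/2,\ n^{1+\kappa-t}\log^2n\},\qquad p_2=\frac{p-p_1}{1-p_1},\qquad m_0=\Big\lfloor \frac{p_1n^t}{6L}\Big\rfloor .
$$

Put each element of $\Omega$ into $\Omega_1$ with probability $p_1/p$, and otherwise into $\Omega_2$. Draw $3L$ disjoint batches of size $m_0$ uniformly from $\Omega_1$. If $\Omega_1$ is too small for this, output zero.

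**Phase 1 (Building weight vectors).** Each mode keeps a list of vectors with numerical labels. The list starts with $\mathbf 1$, labelled $0$. If $a_\ell<1/2$, it also contains the following vectors, labelled $a_\ell$: the vectors $n^{a_\ell}W_\ell^j$ for $j\in[L]$ if the mode is scarce, and $n^{a_\ell/2}W_\ell$ if it is faint. Perform $L$ rounds, each using three new batches.

*Step 1: Spectral step.* Consider every $S$ with $|S|\ge2$, every $z\in S$, and every tuple $(V_\ell)_{\ell\notin S}$ of vectors listed at the start of the round whose labels satisfy (4). From the first batch, form the $n\times n^{|S|-1}$ matrix

$$
X=\frac{n^{|S|/2}}{m_0}\sum_{\mathbf i\in\text{batch}}Y(\mathbf i)\prod_{\ell\notin S}V_\ell(i_\ell)\;e_{i_z}e_{\mathbf i_{S\setminus z}}^{\top}.
$$

Form $X'$ in the same way from the second batch. Take the top $L$ left singular vectors of $XX'^\top$, scale each to $\|u\|=1$, and clip its entries to $[-L,L]$. Add them to list $z$ with label $0$.

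*Step 2: Propagation.* Consider every $y$ and every tuple $V_1,\dots,V_t$ of vectors listed after Step 1 whose labels satisfy

$$
c':=c_y+\Big(\sum_{\ell\ne y}c_\ell-\kappa\Big)_+<\frac12.
$$

Using the third batch, add to list $y$, with label $c'$, the vector

$$
V'(i)=\frac n{m_0}\sum_{\mathbf i\in\text{batch}:\ i_y=i}Y(\mathbf i)\prod_{\ell=1}^tV_\ell(i_\ell). \tag{5}
$$

**Phase 2 (Reconstruction).** Let the columns of $U_\ell$ be the vectors in list $\ell$ with label $0$. Compute

$$
\hat A_y(i,\cdot)=\frac1{p_2n^{t-1}}\sum_{\mathbf i\in\Omega_2:\ i_y=i}Y(\mathbf i)\bigotimes_{\ell\ne y}U_\ell(i_\ell,\cdot),
\qquad
\hat G=\frac1{p_2n^{t}}\sum_{\mathbf i\in\Omega_2}Y(\mathbf i)\bigotimes_{\ell}U_\ell(i_\ell,\cdot).
$$

Obtain $\tilde G_y$ from the unfolding $\hat G_{(y)}$ by zeroing its singular values below $n^{-1/4}$. Let $\hat P_y=\hat A_y\tilde G_y^+$, where $+$ denotes the pseudoinverse. Output

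$$
\hat T=(\hat P_1\otimes\dots\otimes\hat P_t)\cdot\hat G,
$$

with entries clipped to $[-1,1]$.

The sizes and labels of the lists do not depend on $n$ or on the data. The algorithm therefore uses a constant number of matrix products and singular value decompositions, and it runs in polynomial time.

## 5. Theoretical Guarantees

**Assumption 1 (Sampling).** Each index lies in $\Omega$ with probability $p$, independently of everything else.

**Assumption 2 (Noise).** Given the latent variables and the side information, the $Y(\mathbf i)$ are independent, lie in $[-1,1]$, and have means $T(\mathbf i)$.

**Assumption 3 (Latent variables).** The $x_\ell(i)$ are independent and uniform on $[0,1]$. The function $f\neq0$ is fixed and has the form (2), with $|f|\le1$ and $|q_{\ell j}|\le B$. We write $r=\max_\ell r_\ell$.

**Assumption 4 (Side information).** Each mode is scarce or faint, with $w_\ell$ and $a_\ell$ fixed.

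**Theorem 1.** *Under Assumptions 1–4, let $\kappa\in[0,t/2-1)$ be sufficient. There is a constant $L_0$ such that the following holds for every fixed $L\ge L_0$. If $m/(n^{1+\kappa}\log n)\to\infty$, then with probability $1-O(n^{-t})$,*

$$
\max_{\mathbf i}|\hat T(\mathbf i)-T(\mathbf i)|=O\Big(\sqrt{\frac{n\log n}{m}}\Big).
$$

*Moreover,*

$$
\mathbb E\Big[n^{-t}\sum_{\mathbf i}(\hat T(\mathbf i)-T(\mathbf i))^2\Big]=O\Big(\frac nm\Big).
$$

Neither rate can be improved, even for a model that satisfies all the assumptions of [21].

**Proposition 2.** *Let $f(x)=x_1/2$, $w_\ell\equiv1$, $a_\ell=0$, and $Y(\mathbf i)\in\{\pm1\}$. There is an absolute constant $c>0$ such that every estimator has expected mean squared error at least $c\min(1,n/m)$. With probability tending to one, its maximum entrywise error is at least $c\min(1,\sqrt{n\log n/m})$.*

### 5.1 Discussion

The side information assumption of [21] requires the population collapsed matrices to have full rank:

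$$
r_1=\dots=r_t=r,\quad\text{and } f_{\{y,z\}}[w]\text{ has rank } r\text{ for all }y\ne z. \tag{6}
$$

**Corollary 3.** *Put $b_\ell=\min(a_\ell,1/2)$, order the modes so that $b_1\le\dots\le b_t$, and let $\kappa_0=b_1+\dots+b_{t-2}$.*

*(a) If (6) holds, then $\kappa_0$ is sufficient.*

*(b) Fix any multilinear rank and any factors $q_{\ell j}$. Suppose that $w_\ell$ is not orthogonal to $F_\ell$ for each $\ell\le t-2$. Then $\kappa_0$ is sufficient for Lebesgue almost every core $\Lambda$.*

*(c) If all the $q_{\ell j}$ have mean zero, then $\kappa^*\ge\kappa_0$.*

In the setting of [21], part (a) shows that $\kappa=0$ is sufficient. Theorem 1 then applies whenever $m=\omega(n\log n)$, and Proposition 2 shows that this condition is necessary for entrywise consistency. Part (b) gives the same conclusion for generic tensors of unbalanced rank, with weights on only $t-2$ modes.

As in [21], the model is fixed as $n$ grows. We have not optimized the constants, and the lists grow quickly with $L$. Theorem 1 excludes the endpoint $\kappa=t/2-1$, which is the sample size at which methods without side information operate [13, 20].

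### 5.2 In the Absence of Sufficient Side Information

An estimator has *degree $D$* if each $\hat T(\mathbf i)$ is a polynomial of degree at most $D$ in the observed values. Its coefficients may be arbitrary measurable functions of $\Omega$ and of all the side information.

**Theorem 4.** *Under Assumptions 1–4, let the $Y(\mathbf i)$ and all faint weights take values in $\{\pm1\}$. Suppose that $\kappa\ge0$ is not sufficient. There is a constant $\Delta>0$ such that, if $D\ge1$ and $mD^t=o(n^{1+\kappa})$, then every estimator of degree $D$ satisfies*

$$
\min_{\mathbf i}\ \mathbb E(\hat T(\mathbf i)-T(\mathbf i))^2\ge\Delta^2-o(1).
$$

For $\kappa^*>0$, this rules out degree $n^{o(1)}$ when $m\le n^{1+\kappa^*-\epsilon}$. For $\kappa^*=0$, Proposition 2 rules out all estimators in that range.

Theorem 4 is unconditional, but it concerns only this class of estimators. It makes no claim about all polynomial time algorithms. For example, noiseless rank one instances can be solved by Gaussian elimination [6].

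### 5.3 Proof Sketch

We analyze Phase 1 in an *ideal experiment*, where the batches consist of independent uniform indices and each draw has fresh noise. Appendix A.1 transfers the conclusions to the real data.

A random vector $V$ with label $c$ is *tame* if, for each fixed bounded function $\phi$, w.h.p.

$$
\|V\|_\infty=O(n^c),\qquad\|V\|^2=O(n^c),\qquad\langle V,\phi\rangle=O(1).
$$

A function $g$ is *represented at price $c$* if there is a linear combination $\bar V$ of listed vectors with labels at most $c$ such that, for each fixed bounded $\phi$, w.h.p.

$$
\langle\bar V,\phi\rangle=\int g\phi+o(1).
$$

The coefficients may be random, but they must be $O(1)$ w.h.p. The algorithm never needs to find them.

**Lemma 5.** *If the inputs to (5) are tame, then so is $V'$. For each fixed bounded $\phi$, w.h.p.*

$$
\langle V',\phi\rangle=\langle V_y\,T_y[V],\phi\rangle+o(1).
$$

**Lemma 6.** *Let $L\ge\max(r,2B\sqrt r)$, and let Step 1 process $S$ and a tame tuple $V$. The following holds w.h.p. For $y\in S$ and any vectors $\phi_z$, $z\in S\setminus\{y\}$, with $\|\phi_z\|=O(1)$, there are linear combinations $\tilde\phi_z$ of the vectors added to list $z$, with $O(1)$ coefficients, such that*

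$$
\|T_y[\tilde\phi,V]-T_y[\phi,V]\|=o(1).
$$

**Lemma 7.** *Every listed vector is tame. For each hint there is a $J$ such that, for every fixed $L\ge J$, the hint is represented at its price after $J$ rounds.*

If $\kappa$ is sufficient, Lemma 7 shows that $U_\ell^\top Q_\ell/n$ is well conditioned. The population version of Phase 2 then returns $T$ exactly. The $o(1)$ errors of Phase 1 therefore do not enter the final rate.

For Theorem 4, we take a smallest set of observations whose product is correlated with the part of $f$ that the rules cannot reach. Minimality forces the set to be so expensive that it is unlikely to occur in the sample.

## References

1. E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
2. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
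3. C. Caiafa, A. Cichocki. Stable, robust, and super fast reconstruction of tensors using multi-way projections. IEEE Trans. Signal Process., 2015.
4. V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.
5. S. Ghoshal, K. Makarychev, Y. Makarychev. Constraint satisfaction problems with advice. arXiv:2403.02212.
6. A. Gomez-Leos, O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.
7. V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. IEEE Trans. Inf. Theory, 2016.
8. T. Kolda. Symmetric orthogonal tensor decomposition is trivial. arXiv preprint, 2015.
9. P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
10. J. Li, M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501.
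11. H. Luo, A. Ma, L. Stephan, Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.
12. A. Montanari, E. Richard. A statistical model for tensor PCA. NeurIPS, 2014.
13. A. Montanari, N. Sun. Spectral algorithms for tensor completion. Comm. Pure Appl. Math., 2018.
14. Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. Math. Stat. Learn., 2020.
15. T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.
16. H. Tabanelli, P. Mergny, L. Zdeborová, F. Krzakala. Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.
17. J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
18. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
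19. P.-Å. Wedin. Perturbation theory for pseudo-inverses. BIT, 1973.
20. D. Xia, M. Yuan, C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. Ann. Statist., 2021.
21. C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. Proc. ACM Meas. Anal. Comput. Syst. 6(2), 2022. arXiv:2007.00736.
22. A. Zhang. Cross: efficient low-rank tensor completion. Ann. Statist., 2019.

## Appendix A: Proofs

In A.1–A.4 we work under the hypotheses of Theorem 1. Put $\varepsilon=n^{1+\kappa}\log n/m_0$, so that $\varepsilon\to0$. By Hoeffding's inequality, w.h.p.

$$
Q_\ell^\top Q_\ell/n=I+o(1). \tag{7}
$$

We use the matrix Bernstein inequality [17] in the following form. Let $\bar Z$ be the average of $m_0$ independent copies of a random matrix $Z$ whose dimensions are at most $n^t$. Suppose that $\|Z\|_{op}\le b$, and that $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ have operator norm at most $v$. Then with probability at least $1-n^{-2t}$,

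$$
\|\bar Z-\mathbb EZ\|_{op}=O\big(\sqrt{\varepsilon vn^{-1-\kappa}}+\varepsilon bn^{-1-\kappa}\big). \tag{8}
$$

### A.1 Proof of Main Theorem

**From the ideal experiment to the data.** By Chernoff's bound, $|\Omega_1|\ge3Lm_0$ w.h.p. Given this event, the latent variables, side information and batches have the law of the ideal experiment conditioned on all its indices being distinct. Since $2(1+\kappa)<t$, the indices are distinct with probability at least $1-(3Lm_0)^2/n^t=1-o(1)$. So every w.h.p. conclusion about Phase 1 holds for the real data.

Each $q_{\ell j}$ is a finite linear combination of hints of price $0$. Choose $L_0$ so that Lemma 7 covers all of these hints. Then w.h.p. the entries of $U_\ell$ are $O(1)$, and

$$
B_\ell:=U_\ell^\top Q_\ell/n
$$

satisfies $\Theta_\ell B_\ell=I+o(1)$ for some matrix $\Theta_\ell$ with $O(1)$ entries. Hence $B_\ell$ has full column rank, and its singular values lie between two positive constants.

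By Chernoff's bound, w.h.p. each coordinate also lies in at most $2p_1n^{t-1}$ indices of $\Omega_1$. Condition on the latent variables, the side information, $\Omega_1$ and the batches, and suppose that all these events hold.

**An exact identity.** Define

$$
G=(B_1\otimes\dots\otimes B_t)\cdot\Lambda,\qquad H_y=\Lambda_{(y)}\Big(\bigotimes_{\ell\ne y}B_\ell\Big)^\top,\qquad A_y=Q_yH_y.
$$

The matrix $H_y$ has full row rank, and $G_{(y)}=B_yH_y$. So $G_{(y)}$ has rank $r_y$, its nonzero singular values are bounded below, and $G_{(y)}^+=H_y^+B_y^+$. It follows that $P_y:=A_yG_{(y)}^+=Q_yB_y^+$. The rows of $P_y$ are bounded and $P_yB_y=Q_y$. Therefore

$$
(P_1\otimes\dots\otimes P_t)\cdot G=T. \tag{9}
$$

**Estimation error.** Under our conditioning, each index outside $\Omega_1$ lies in $\Omega_2$ independently with probability $p_2\ge p/2$, and the values at these indices are independent with means $T(\mathbf i)$. The entrywise means of $\hat A_y$ and $\hat G$ differ from $A_y$ and $G$ only through the omitted indices in $\Omega_1$. This bias is $O(p_1)$, and $p_1\le n^{-t/2}\le m^{-1/2}$ for large $n$.

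Let $\delta_y(i)=|\hat A_y(i,\cdot)-A_y(i,\cdot)|$. Each entry of $\hat A_y$ is a sum of independent terms of size $O(1/d)$, with total variance $O(1/d)$. The same holds for $\hat G$ with $m$ in place of $d$. Thus $\mathbb E\,\delta_y(i)^2=O(1/d)$. By Bernstein's inequality and a union bound, w.h.p.

$$
\max_{y,i}\delta_y(i)=O(\sqrt{\log n/d}),\qquad\|\hat G-G\|_F=O(\sqrt{\log n/m}). \tag{10}
$$

Assume (10). Since $\sqrt{\log n/m}=o(n^{-1/4})$, Weyl's inequality shows that $\tilde G_y$ has rank $r_y$ and that $\|\tilde G_y-G_{(y)}\|_{op}\le2\|\hat G-G\|_F$. For matrices of equal rank, Wedin's bound [19] states that

$$
\|M^+-N^+\|_{op}\le2\|M^+\|_{op}\|N^+\|_{op}\|M-N\|_{op}.
$$

Hence row $i$ of $\hat P_y-P_y$ has norm $O(\delta_y(i)+\sqrt{\log n/m})$. Replacing the factors in (9) one at a time gives

$$
|\hat T(\mathbf i)-T(\mathbf i)|=O\Big(\sum_y\delta_y(i_y)+\sqrt{\log n/m}\Big),
$$

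since clipping cannot increase the error. Together with (10), this proves the entrywise bound.

Squaring and taking expectations gives $O(1/d)$ on the good events. The remaining event contributes $O(n^{-t})=O(1/d)$, because $|\hat T-T|\le2$. ∎

### A.2 Concentration of the Propagation Step

*Proof of Lemma 5.* Condition on everything before the batch. Put $C=\sum_{\ell\ne y}c_\ell$, and for one draw let $\xi=Y(\mathbf i)\prod_{\ell\ne y}V_\ell(i_\ell)$. The coordinates of $\mathbf i$ are independent, so tameness gives

$$
|\xi|=O(n^C),\qquad\mathbb E[\xi^2\mid i_y]=O(n^C).
$$

We have $\mathbb EV'=V_yT_y[V]$. Also $T_y[V]=Q_y\beta(V)$, where

$$
\beta_j(V)=\sum_{\mathbf k:\ k_y=j}\Lambda(\mathbf k)\prod_{\ell\ne y}\langle V_\ell,q_{\ell k_\ell}\rangle. \tag{11}
$$

By tameness, $\beta(V)=O(1)$. We apply (8) three times, using $C+c_y-\kappa\le c'<1/2$.

1. Take $Z=n\xi\,1[i_y=i]$, for which $b,v=O(n^{1+C})$. The deviation is $O(n^{(C-\kappa)_+})$ and the mean is $O(1)$. Multiplying by $V_y(i)$ and taking a union bound over $i$ gives $\|V'\|_\infty=O(n^{c'})$.
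2. Take $Z=\sqrt n\,\xi V_y(i_y)e_{i_y}$, for which $b=O(n^{1/2+C+c_y})$ and $v=O(n^{1+C+c_y})$. This gives $\|V'-\mathbb EV'\|=O(n^{c'/2})$. Since $\|\mathbb EV'\|=O(n^{c_y/2})$, we obtain $\|V'\|^2=O(n^{c'})$.
3. Take $Z=\xi V_y(i_y)\phi(x_y(i_y))$, for which $b,v=O(n^{C+c_y})$. This gives $\langle V'-\mathbb EV',\phi\rangle=O(n^{(c'-1)/2})=o(1)$.

Finally, $\langle\mathbb EV',\phi\rangle=\sum_j\beta_j(V)\langle V_y,q_{yj}\phi\rangle=O(1)$, by the tameness of $V_y$. ∎

### A.3 Concentration of the Spectral Step

*Proof of Lemma 6.* Condition on everything before the round, and fix $z\in S$. Put $k=|S|$, $N=n^{k-1}$ and $C=\sum_{\ell\notin S}c_\ell$. Condition (4) reads $C-1-\kappa\le-k/2$.

The matrix $M=\mathbb EX$ is $n^{-k/2}$ times the mode-$z$ unfolding of $T_S[V]$. By tameness, $T_S[V]$ has $O(1)$ entries. So $\|M\|_F=O(1)$. The columns of $M$ lie in the column space of $Q_z$.

**The Gram matrix.** Let $H$ be a fixed matrix with $N$ rows, and let $\|H\|_{2,\infty}$ be its largest row norm. With $\xi=Y(\mathbf i)\prod_{\ell\notin S}V_\ell(i_\ell)$, take

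$$
Z=n^{k/2}\xi\,e_{i_z}e_{\mathbf i_{S\setminus z}}^\top H.
$$

Both $|\xi|$ and $\mathbb E[\xi^2\mid\mathbf i_S]$ are $O(n^C)$. Hence

$$
\|Z\|_{op}=O(n^{k/2+C})\|H\|_{2,\infty},\quad
\mathbb EZZ^\top\preceq O(n^C)\|H\|_F^2I,\quad
\mathbb EZ^\top Z\preceq O(n^{C+1})H^\top H.
$$

By (8),

$$
\|(X-M)H\|_{op}=O\Big(\sqrt{\varepsilon n^{-k/2}\big(\|H\|_F^2+n\|H\|_{op}^2\big)}+\varepsilon\|H\|_{2,\infty}\Big), \tag{12}
$$

and the same bound holds for $X'$.

Applying (12) to $X'$ with $H=I_N$ gives $\|X'\|_{op}^2=O(n^{k/2-1})$, and so $\|X'\|_F^2=O(n^{k/2})$. Applying it with each of the $N$ standard basis vectors shows that all columns of $X'$ have norm $O(1)$.

Now apply (12) to $X$ with $H=X'^\top$, which is independent of $X$, and to $X'$ with $H=M^\top$. Since

$$
XX'^\top-MM^\top=(X-M)X'^\top+M(X'-M)^\top,
$$

we get $\|XX'^\top-MM^\top\|_{op}\le\eta$ w.h.p., for a deterministic $\eta=O(\sqrt\varepsilon)$.

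**The singular vectors.** Let $u_j$ be the left singular vectors of $XX'^\top$ whose singular values exceed $\sqrt\eta$, scaled so that $\|u_j\|=1$. By Weyl's inequality there are at most $r\le L$ of them. Let $P$ be the orthogonal projection onto their span. Then

$$
\|(I-P)M\|_{op}^2\le\|(I-P)MM^\top\|_{op}\le\sqrt\eta+\eta.
$$

Write $u_j=\lambda_j^{-1}XX'^\top v_j$ with $\|v_j\|=1$. This shows that $u_j$ is within $\eta/\lambda_j\le\sqrt\eta$ of its projection onto the column space of $Q_z$. By (7), the entries of that projection are at most $2B\sqrt r\le L$ in absolute value. Clipping maps $u_j$ to the nearest point of $[-L,L]^n$, so it moves $u_j$ by at most $\sqrt\eta$.

Set $\tilde\phi_z=\sum_j\langle\phi_z,u_j\rangle\,\mathrm{clip}(u_j)$. Then $\|\tilde\phi_z-P\phi_z\|=o(1)$ and $\|\tilde\phi_z\|=O(1)$. Contracting $T_S[V]$ in mode $z$ with $\phi_z-\tilde\phi_z$ gives an array whose root mean square is

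$$
n^{-1/2}|M^\top(\phi_z-\tilde\phi_z)|\le\|(I-P)M\|_{op}\|\phi_z\|+\|M\|_{op}\|P\phi_z-\tilde\phi_z\|=o(1).
$$

Replace the $\phi_z$ by the $\tilde\phi_z$ one mode at a time. By Cauchy–Schwarz, each replacement changes $T_y[\cdot]$ by $o(1)$ in norm. ∎

### A.4 Every Hint Is Represented

*Proof of Lemma 7.* An initial vector with label $c<1/2$ has independent entries. They are bounded by $n^c$, have second moments at most $n^c$, and have conditional means given by the corresponding seed or by $1$. By Bernstein's inequality, the vector is tame and represents that function, with error $O(\sqrt{n^{c-1}\log n})$. Clipped singular vectors are bounded, and hence tame. Lemma 5 then shows inductively that all listed vectors are tame.

For the second claim, we use induction on the length of a derivation. A hint other than $1$ or a seed has the form $g_yh$, where $h=f_y[g]$ is a message. The hint $g_y$ and the hints used to form $h$ have shorter derivations. Suppose that they are represented by combinations $\bar V_\ell$ after some round. Write $h=\sum_j\beta_j(g)q_{yj}$, where $\beta(g)$ is given by (11) with integrals in place of inner products.

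We claim that after Step 1 of the next round there are $O(1)$ tuples $V^{(s)}=(V_\ell^{(s)})_{\ell\ne y}$ of listed vectors, and scalars $\lambda_s=O(1)$, such that w.h.p.

$$
\sum_s\lambda_s\beta(V^{(s)})=\beta(g)+o(1). \tag{13}
$$

Moreover, if $C_s$ is the sum of the labels in $V^{(s)}$, then $(C_s-\kappa)_+$ is at most the price of $h$.

If $h$ comes from (M1), then $\beta(\bar V)=\beta(g)+o(1)$. The claim follows on expanding by multilinearity.

If $h$ comes from (M2), then Hoeffding's inequality gives

$$
\beta\big((g_z)_{z\in S\setminus y},(\bar V_\ell)_{\ell\notin S}\big)=\beta(g)+o(1).
$$

Expand the $\bar V_\ell$. Each resulting tuple satisfies (4), so Step 1 processes it. For each tuple, Lemma 6 replaces the $g_z$ by combinations of listed vectors with label $0$. By (7), this changes $\beta$ by $o(1)$. Expanding again proves the claim, with $C_s\le\kappa$.

Now expand $\bar V_y$ as well. Step 2 processes every resulting $t$-tuple, and gives its output a label no larger than the price of $g_yh$. By Lemma 5 and (13), the corresponding combination of outputs has inner product with $\phi$ equal to

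$$
\sum_j(\beta_j(g)+o(1))\langle\bar V_y,q_{yj}\phi\rangle+o(1)=\int g_yh\phi+o(1).
$$

The number of rounds and the largest power of a seed that we used depend only on the derivation. Take $J$ to exceed both of these and $\max(r,2B\sqrt r)$. ∎

### A.5 Closure Properties of Prices

For $0\le c<1/2$, let $\mathcal H_\ell(c)$ and $\mathcal M_\ell(c)$ be the spans of the hints and of the messages of price at most $c$. For $c\ge1/2$, let both spaces consist of all bounded functions. Thus $\mathcal M_\ell(0)\subseteq\mathcal H_\ell(0)=\mathcal K_\ell$. Tensor products below consist of finite sums of products.

**Lemma 8.**

*(i) The space $\mathcal K_\ell$ is closed under multiplication. Let $\psi$ be $1$ or a seed, $k\in\mathcal K_\ell$, and $h_i\in\mathcal M_\ell(c_i)$. Then $\psi k\prod_ih_i\in\mathcal H_\ell(c)$, where $c$ is $\sum_ic_i$, plus $a_\ell$ if a seed is used.*

*(ii) Let $g_\ell\in\mathcal H_\ell(c_\ell)$ for $\ell\notin S$, and put $C=\sum_{\ell\notin S}c_\ell$. If $S=\{y\}$, then $f_y[g]\in\mathcal M_y((C-\kappa)_+)$. If $|S|\ge2$ and $C+(|S|-2)/2\le\kappa$, then $f_S[g]\in\bigotimes_{y\in S}\mathcal K_y$.*

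*(iii) If $\kappa$ is not sufficient, then $f$ is not in the $L^2$ closure of $\bigotimes_\ell\mathcal K_\ell$.*

*Proof.* (i) A hint of price $0$ uses a seed only if $a_\ell=0$. In that case the mode is scarce, and a product of seeds is a seed. Both claims follow by expanding and applying (H). The case $c\ge1/2$ is trivial.

(ii) Let $R=\{\ell\notin S:c_\ell\ge1/2\}$, and let $C'$ be the sum of the remaining $c_\ell$. Then $C'+|R|/2\le C$. By linearity, we may assume that the $g_\ell$ with $\ell\notin S\cup R$ are hints.

Suppose that $S=\{y\}$. If $C-\kappa\ge1/2$, there is nothing to prove. If $R=\emptyset$, apply (M1). Otherwise $C'+(|R|-1)/2\le C-1/2<\kappa$, so (M2) applies to $R\cup\{y\}$ and gives price $0$.

Suppose that $|S|\ge2$. Then $S\cup R$ satisfies (4). So every contraction of $f_S[g]$ to a single mode $y\in S$ lies in $\mathcal K_y$. These contractions span the mode-$y$ factor space of the finite rank function $f_S[g]$, which proves the claim.

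(iii) Suppose that $f$ lies in the closure. Then $f_y[g]$ is unchanged when each $g_\ell$ is projected onto the closure of $\mathcal K_\ell$. So $f_y[g]$ is a limit of functions $f_y[k]$ with $k_\ell\in\mathcal K_\ell$. By (M1), these lie in $F_y\cap\mathcal K_y$, which is finite dimensional and hence closed. Thus $F_y\subseteq\mathcal K_y$ for all $y$, and $\kappa$ is sufficient. ∎

### A.6 Proof of the Low-Degree Lower Bound

*Proof of Theorem 4.* Let $\rho$ be the component of $f$ orthogonal to $\bigotimes_\ell\mathcal K_\ell$, and let $\Delta=\|\rho\|_{L^2}$. By Lemma 8(iii), $\Delta>0$.

Call a pair $v=(\ell,i)$ a *vertex*, and write $x_v,a_v,w_v,\mathcal K_v$ and so on for the associated objects. An *entry* $e\in[n]^t$ contains $t$ vertices. Fix the target entry $e_0$.

**Step 1: Faint weights can be replaced by scarce ones.** For each faint vertex, draw an independent $\zeta_v\sim\mathrm{Bernoulli}(n^{-a_v})$, and set

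$$
\tilde W_v=n^{a_v/2}\zeta_vw_v(x_v).
$$

Given the latent variables, $\tilde W_v$ has the same mean as $W_v$. Its second moment is $w_v(x_v)^2\le1=W_v^2$, so its variance is no larger.

Any function of the signs $W_v$ is a multilinear polynomial $\Phi$. For independent inputs with means $\mu_v$ and variances $\sigma_v^2$,

$$
\mathbb E\Phi^2=\sum_{I}\big(\partial_I\Phi(\mu)\big)^2\prod_{v\in I}\sigma_v^2 .
$$

Apply this to $\Phi=\hat T(e_0)-T(e_0)$, conditionally on the latent variables, $\Omega$, $Y$ and the scarce side information. It shows that substituting $\tilde W$ for $W$ does not increase the risk. The substitution also does not increase the degree in $Y$.

Call a faint vertex revealed if $\zeta_v=1$, and let $\mathcal R$ be the set of all revealed vertices of either type. Given $(\Omega,\mathcal R)$, the new estimator is a linear combination of terms

$$
\prod_{e\in\alpha}Y(e)\prod_{v\in I}w_v(x_v). \tag{14}
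$$

Here $\alpha\subseteq\Omega$, $|\alpha|\le D$, and $I$ is a set of revealed faint vertices. The coefficients are functions of the vector $W^{\rm sc}$ of revealed scarce weights.

**Step 2: Without a witness, the risk is at least $\Delta^2$.** Fix $(\Omega,\mathcal R)$, which is independent of the latent variables. Call $\alpha\subseteq\Omega$ a *witness* if

$$
\int\rho(x_{e_0})\prod_{e\in\alpha}f(x_e)\prod_vg_v(x_v)\,dx\ne0 \tag{15}
$$

for some functions $g_v=\psi_vk_v$. Here $k_v\in\mathcal K_v$, and $\psi_v$ is either $1$ or, when $v\in\mathcal R$, a seed.

Suppose that no witness has size at most $D$. Then $\rho(x_{e_0})$ is orthogonal to each term (14) multiplied by any polynomial in $W^{\rm sc}$. Since $W^{\rm sc}$ is bounded, polynomials are dense in its $L^2$ space. So $\rho(x_{e_0})$ is orthogonal to each term (14) conditionally on $W^{\rm sc}$.

If the risk is finite, it follows that $\mathbb E[\rho(x_{e_0})\hat T(e_0)]=0$. Therefore

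$$
\Delta^2=\mathbb E\big[\rho(x_{e_0})(T(e_0)-\hat T(e_0))\big].
$$

By Cauchy–Schwarz, the risk given $(\Omega,\mathcal R)$ is at least $\Delta^2$. It remains to show that a witness of size at most $D$ exists with probability $o(1)$.

**Step 3: A smallest witness is expensive.** If $\emptyset$ is a witness, then $g_v\notin\mathcal K_v$ for some $v\in e_0$. This vertex is revealed and has $a_v>0$, an event of probability $o(1)$.

Otherwise, let $\alpha$ be a witness of minimum size $s\ge1$. Form a bipartite incidence graph. On one side are the entries of $\alpha$ and a separate root node for $e_0$. On the other side are the $\nu$ vertices that they contain. The integral (15) factors over connected components, so by minimality the graph is connected. Its cycle rank is

$$
\chi=t(s+1)-(\nu+s+1)+1=(t-1)s+t-\nu .
$$

Let $A$ be the sum of $a_v$ over the revealed vertices of the graph. We claim that

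$$
\kappa s\le A+\chi. \tag{16}
$$

Repeatedly delete nodes of degree one other than the root, and call what remains the *skeleton*. Every skeleton node other than the root has degree at least two in the skeleton. The deleted nodes form trees hanging from the skeleton. For a deleted node $u$, consider the subtree consisting of $u$ and its descendants, and put

$$
\omega(u)=\sum_{\text{revealed }v\text{ in the subtree}}a_v\;-\;\kappa\cdot\#\{\text{entries in the subtree}\}.
$$

Integrate (15) from the leaves upward. A deleted vertex $v$ passes up the function $\gamma_v=g_v\prod_eh_e$, where the product is over its children. A deleted entry $e$ whose parent lies in mode $y$ passes up $h_e=f_y[\gamma]$, formed from its $t-1$ children. We show by induction that

$$
\omega(v)\ge0,\quad\gamma_v\in\mathcal H_v(\omega(v)),\qquad\omega(e)>0,\quad h_e\in\mathcal M_y(\omega(e)).
$$

For a vertex, this follows from Lemma 8(i). For an entry, Lemma 8(ii) gives $h_e\in\mathcal M_y(\omega(e)_+)$. If $\omega(e)\le0$, then $h_e\in\mathcal K_y$. We could then remove the subtree at $e$ and absorb $h_e$ into the function $k_v$ of its parent, leaving (15) unchanged. This contradicts minimality, so $\omega(e)>0$.

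Next, let $e\in\alpha$ be a skeleton entry, and let $S_e$ be the set of modes of its skeleton neighbours. Then

$$
\sum_{\text{deleted children }v\text{ of }e}\omega(v)-\kappa>-\frac{|S_e|-2}2. \tag{17}
$$

Indeed, suppose that (17) fails. By Lemma 8(ii), integrating out the trees hanging from $e$ turns $f(x_e)$ into a finite sum of products of functions in the spaces $\mathcal K_y$, $y\in S_e$. One of these products gives a nonzero integral in (15). Absorbing it into the $k_v$ produces a witness without $e$, which again contradicts minimality.

The quantity $A-\kappa s$ is the sum of the left sides of (17), the values $a_v$ at revealed skeleton vertices, and the values $\omega$ of the trees hanging from skeleton vertices or from the root. The last two kinds of terms are nonnegative. Summing over the skeleton entries of $\alpha$, we obtain

$$
A-\kappa s\ge-\sum_e\frac{|S_e|-2}{2}.
$$

Deleting leaves preserves the cycle rank. With degrees taken in the skeleton,

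$$
\chi=1+\sum_{u\in\text{skeleton}}\frac{\deg u-2}{2}\ge\sum_e\frac{|S_e|-2}2,
$$

because the root contributes at least $-1$ and each vertex contributes at least $0$. Adding the last two inequalities proves (16).

**Step 4: Expensive sets are unlikely to occur.** List $\alpha$ as $e_1,\dots,e_s$. Its *shape* records which coordinates of $e_0,\dots,e_s$ coincide and which of the vertices are revealed. There are at most $(s+1)^{ts}2^{t(s+1)}$ shapes.

A shape has at most $n^{\nu-t}$ realizations, and each occurs with probability at most $p^sn^{-A}$. Put $\theta=m/n^{1+\kappa}$, so that $p=\theta n^{1+\kappa-t}$. A shape that satisfies (16) occurs with probability at most

$$
n^{\nu-t}p^sn^{-A}=\theta^sn^{\kappa s-\chi-A}\le\theta^s.
$$

The total over $1\le s\le D$ is at most $2^t\sum_{s\ge1}\big((2D+2)^t\theta\big)^s$. This is $o(1)$, because $\theta D^t\to0$. None of these bounds depends on $e_0$. ∎

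### A.7 Optimality of the Rates

*Proof of Proposition 2.* The slice $\{i_1=i\}$ is constant, with value $\theta_i$ uniform on $[0,1/2]$. The pairs consisting of $\theta_i$ and the data in slice $i$ are independent over $i$.

Let $\delta\le1/4$ and $\theta\le1/4$. The Kullback–Leibler divergence between the laws of the slice data under $\theta$ and under $\theta+\delta$ is at most $d\delta^2/(1-\tfrac14)\le2d\delta^2$. The Bretagnolle–Huber inequality [18] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Integrating over $\theta\in[0,1/4]$ shows that every estimator satisfies

$$
\mathbb P(|\hat\theta_i-\theta_i|\ge\delta/2)\ge\tfrac18e^{-2d\delta^2}.
$$

Taking $\delta=\frac14\min(1,d^{-1/2})$ gives the mean squared error bound.

Now take $\delta=\frac14\min(1,\sqrt{\log n/d})$. The posterior factors over the slices, and its factors are independent. So the probability that all $n$ errors are below $\delta/2$ is at most $(1-n^{-1/8}/8)^n$, which tends to zero. ∎

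### A.8 Computing the Exponent

*Proof of Corollary 3.* For (a) and (b), take $\kappa=\kappa_0$. Set $g_\ell=w_\ell\in\mathcal H_\ell(b_\ell)$ for $\ell\le t-2$. By Lemma 8(ii), for any $g_{t-1}\in\mathcal K_{t-1}$, any $g_t\in\mathcal K_t$, and all $y\ne z$,

$$
f_{\{y,z\}}[g]\in\mathcal K_y\otimes\mathcal K_z. \tag{18}
$$

If this function has rank $r_y$, then $F_y\subseteq\mathcal K_y$.

(a) The pair $\{t-1,t\}$ gives $F_{t-1}\subseteq\mathcal K_{t-1}$ and $F_t\subseteq\mathcal K_t$. On these two modes, let $g_\ell$ be the projection of $w_\ell$ onto $F_\ell$. Then $f_{\{y,z\}}[g]=f_{\{y,z\}}[w]$, which has rank $r$ for every pair.

(b) Rotate the bases so that, for $\ell\le t-2$, the projection of $w_\ell$ onto $F_\ell$ is a nonzero multiple of $q_{\ell1}$. Let $g_{t-1}$ be the contraction of $f_{\{t-1,t\}}[w]$ with $q_{t1}$, and let $g_t$ be its contraction with $q_{t-1,1}$. By (18), these lie in $\mathcal K_{t-1}$ and $\mathcal K_t$.

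Choose $z$ with $r_z=r$, and any $y\ne z$. The $r_y\times r_z$ coefficient matrix of $f_{\{y,z\}}[g]$ has entries that are polynomials in $\Lambda$. Consider the core that equals $1$ when $k_y=k_z$ and all other indices are $1$, and equals $0$ elsewhere. For this core, $g_{t-1}$ and $g_t$ are nonzero multiples of $q_{t-1,1}$ and $q_{t1}$. The matrix is then a nonzero multiple of $[\,I\ \ 0\,]$.

So one of its $r_y\times r_y$ minors is a nonzero polynomial in $\Lambda$. For almost every core, therefore, $F_y\subseteq\mathcal K_y$ for all $y\ne z$. Rule (M1) then gives $F_z\subseteq\mathcal K_z$.

(c) Let $0\le\kappa<\kappa_0$, and put $b'_\ell=\min(b_\ell,b_{t-1})$. We show by induction that every nonconstant hint on mode $\ell$ has price at least $b'_\ell$, and that every nonzero message has price greater than $b_{t-1}$.

Rule (H) preserves this claim. Since the factors have mean zero, a nonzero message uses only nonconstant hints. In (M1), its price is therefore at least $\kappa_0+b_{t-1}-\kappa>b_{t-1}$. In (M2), the left side of (4) would be at least a sum of $t-2$ of the $b'_\ell$, and hence at least $\kappa_0>\kappa$. So (M2) produces no nonzero message.

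Since $\kappa_0>0$, we have $b'_t>0$. Thus $\mathcal K_t$ contains only constants, and $\kappa$ is not sufficient. ∎

*The example (3).* Here $a_1=\infty$, while $w_\ell=u_\ell$ and $a_\ell=a$ for $\ell\ge2$.

At $\kappa=3a/2$, rule (M1) gives $u_1$ at price $3a/2<1/2$. Rule (M2) with $S=\{2,3\}$, $g_1=u_1$ and $g_4=1$ gives $v_2$ and $v_3$ at price $0$. Then (M1) gives $u_1$ at price $0$. Next, (M2) with $S=\{3,4\}$, $g_1=u_1$ and $g_2=u_2$ gives $u_3$ and $u_4$ at price $0$. Finally, (M1) gives $u_2$ at price $0$. So $3a/2$ is sufficient.

For $\kappa<3a/2$, we show by induction that every nonzero message on mode $\ell$ is a multiple of $u_\ell$ with price greater than $3a/2$. Under this hypothesis, every hint is constant or a multiple of $u_\ell$. A nonconstant hint costs at least $a$, and more than $3a/2$ on mode 1.

In (M1), only the first term of (3) can survive, and the resulting price is at least $3a-\kappa>3a/2$. In (M2), we must have $|S|=2$, since $\kappa<1/2$. The first term of (3) then needs two nonconstant hints, which cost at least $2a>\kappa$. The second term needs $S=\{2,3\}$ and the hint $u_1$, which costs more than $\kappa$. So (M2) produces no nonzero message.

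Hence $u_1\notin\mathcal K_1$, and $\kappa^*=3a/2$. ∎
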